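# An elementary proof of the critical point of L0 regularization-based compressed sensing with a quantum-classical hybrid system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aonishi, Mimura, Okada and Yamamoto proposed to perform L0-regularization-based compressed sensing (L0-RBCS) with a coherent Ising machine (CIM) and a classical digital processor (CDP). Their main theoretical result concerns the noiseless case with infinite saturation parameter and vanishing threshold. It states that perfect reconstruction is stable, neutral or unstable according as the sparseness $a$ is below, at or above the compression rate $\alpha$, whatever the signal density. We deduce this result from one inequality, obtained by sorting the sites into detections, false alarms and misses. The proof uses no series expansion and no regularity of the density, and it treats signed and non-negative signals together. We also obtain the same critical point directly for the $N$-body system by comparing energies, without the mean-field approximation.

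## 1. Introduction

Compressed sensing is one of the proposed applications of Ising machines. In L0-RBCS, a signal with $aN$ non-zero entries out of $N$ is estimated from $M=\alpha N$ linear observations $y$ by minimizing

$$\tfrac12\|y-Av\|_2^2+\lambda\|v\|_0 .$$

Aonishi et al. [1] let a CIM choose the support of $v$ and a CDP compute its values. They modelled the CIM by a truncated Wigner stochastic differential equation (W-SDE) and derived macroscopic equations (MEs) by self-consistent signal-to-noise analysis (SCSNA). Their formal expansion of the MEs in the threshold $\eta=\sqrt{2\lambda}$ leads to

$$w=\frac a\alpha|w| \tag{1}$$

for the rescaled deviation $w$ from perfect reconstruction, and hence to the critical point $a=\alpha$ [1, Section 2.3.3]. The expansion assumes that the signal density $g$ has finite $g(0)$ and $g'(0)$. The MEs have since served as a benchmark for other CIMs [2, 3].

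The line $a=\alpha$ and related fixed-point equations also arise in replica calculations [4–7]. Two rigorous works are closest to ours. Zheng et al. [8] analysed the state evolution of L$_p$ message passing, including hard thresholding, and found that the zero-error fixed point is stable up to this line. Their threshold is optimized at each noise level, whereas in the MEs it is determined by $\eta$ and by a second unknown, the susceptibility. Wu and Verdú [9] constructed Lipschitz decoders for every $\alpha>a$. These decoders are not the hybrid system.

In this paper, we prove the result of [1] by noting that the susceptibility never has to be calculated, because it only moves the effective threshold within $[\eta,2\eta)$. Three pointwise bounds then give the slope $a/\alpha$, with no optimization of the threshold and no differentiation of the error. We also give a short argument for the $N$-body system that bypasses SCSNA.

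The tools are classical. The pointwise bounds follow the keep-or-kill comparison of Donoho and Johnstone [10]. In the $N$-body argument, the uniform lower bound on exponentially many subspaces is the idea behind [9], and we prove it with a net as in [11]. Comparing the energy with that of the true signal is standard [12], and so is the description of L0 minimizers by hard thresholding [13, 14].

## 2. Methods

### 2.1. Observation model

Let $0<a\le1$ and $0<\alpha\le1$. The true signal is $x^0=\xi\circ x$. Here $\xi\in\{0,1\}^N$ has $aN$ ones, and the $x_i$ are independent with a density $g$ of finite second moment. The signal is either signed ($\chi=\pm$) or non-negative ($\chi=+$). There is no observation noise, so $y=Ax^0$. The matrix $A$ is independent of $x^0$ and has independent $\mathcal N(0,1/M)$ entries [1, Sections 2.3.1 and 3.1.2]. Throughout, the saturation parameter is $A_s=\infty$.

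Put $F_\pm(h)=|h|$ and $F_+(h)=h$. In both cases $F_\chi$ is 1-Lipschitz and $F_\chi(x_i)=|x_i|$. The step function $H(t)$ equals $1$ for $t>0$ and $0$ otherwise.

### 2.2. Configuration of the hybrid system

The machine uses the normalized columns $\hat A_i=A_i/\|A_i\|$. A *state* is a pair $\sigma\in\{0,1\}^N$, $r\in\mathbb R^N$ with $r_i=0$ whenever $\sigma_i=0$. Site $i$ is *active* if $\sigma_i=1$. The estimate is $v_i=r_i/\|A_i\|$, and its root-mean-square error (RMSE) is $\|v-x^0\|/\sqrt N$. The Hamiltonian and the local field are

$$\mathcal H=\tfrac12\|y-Av\|^2+\lambda\sum_i\sigma_i,\qquad h_i=\hat A_i^T\Big(y-\sum_{j\ne i}\hat A_j\sigma_jr_j\Big).$$

A state is *stationary* [1, Eqs. (6) and (8)] if

$$\sigma_i=H(F_\chi(h_i)-\eta),\qquad r_i=\sigma_ih_i\qquad(i=1,\dots,N). \tag{2}$$

The CDP solves the second set of equations by a matrix inversion. This is possible exactly when the active columns are linearly independent, and we then call the state *admissible*.

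The CIM runs with $r$ fixed and with $\sigma_j=H(c_j)$ in the local field. For pump rate $p>1$ and gain $\tilde K>0$, its W-SDE at $A_s=\infty$ is

$$\dot c_i=(p-1-c_i^2-s_i^2)c_i+\tilde K(F_\chi(h_i)-\eta),\qquad \dot s_i=-(p+1+c_i^2+s_i^2)s_i. \tag{3}$$

### 2.3. Statistical mechanics

#### 2.3.1. MEs and their iteration

Let $\langle\cdot\rangle$ denote the average over independent $x\sim g$, $\xi\sim\mathrm{Bernoulli}(a)$ and $z\sim\mathcal N(0,1)$. The MEs for the overlap $R$, the mean square magnetization $Q$ and the susceptibility $U$ are [1, Eqs. (26)–(28)]

$$aR=\langle x\xi h_p\tilde X\rangle,\qquad aQ=\langle h_p^2\tilde X\rangle,\qquad aU\tau=\langle zh_p\tilde X\rangle, \tag{4}$$

where

$$E=a(Q-2R+\langle x^2\rangle),\qquad \tau=\sqrt{|E|/\alpha},\qquad h_p=x\xi+\tau z,$$

$$\tilde X=H\Big(F_\chi(h_p)+F_\chi\Big(\frac{h_p}{1+aU/\alpha}\Big)-2\eta\Big).$$

At a solution, $E$ is the squared RMSE. The right-hand sides of Eq. (4) depend only on $(E,U)$. Since $\tilde X^2=\tilde X$, one substitution into the MEs is the map

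$$E'=\langle(h_p\tilde X-x\xi)^2\rangle,\qquad U'=\frac{\langle zh_p\tilde X\rangle}{a\tau}. \tag{5}$$

Solutions of the MEs correspond to fixed points of this map, and stability refers to its iteration. If $\tau=0$, the third ME reads $0=0$, and any $U'\ge0$ may be taken.

#### 2.3.2. Effective threshold

For $U\ge0$, we have

$$\tilde X=H(F_\chi(h_p)-\theta),\qquad \theta=\theta(U)=2\eta\,\frac{\alpha+aU}{2\alpha+aU}\in[\eta,2\eta). \tag{6}$$

The iteration preserves $U\ge0$. Indeed, $T(h)=hH(F_\chi(h)-\theta)$ is non-decreasing, so

$$\langle zT(h_p)\rangle=\big\langle z\,[T(x\xi+\tau z)-T(x\xi)]\big\rangle\ge0 .$$

#### 2.3.3. Weight of the small entries

The density $g$ will enter the error bounds only through

$$\omega(t)=\big\langle(2+|z|)^2\,\mathbf 1\{|x|\le t(2+|z|)\}\big\rangle .$$

This function is non-decreasing, and $\omega(t)\to0$ as $t\to0$ by dominated convergence. If $g$ is bounded near $0$, as it is under the hypothesis of [1], then $\Pr(|x|\le t)\le\text{const}\cdot t$ for all $t>0$, and so $\omega(t)=O(t)$.

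## 3. Results

### 3.1. Critical point of the MEs

Part (iii) of the following theorem is the relation (1). Parts (i) and (ii) describe the two phases at positive $\eta$.

**Theorem 1.** *For every $g$ and both values of $\chi$, the following hold.*

*(i) Let $a<\alpha$ and $\delta=(\alpha-a)/2$, and let $\eta>0$ be so small that $\omega(\eta)\le\delta^2/3$. Put*

$$E_*=\alpha\eta^2\omega(\eta)/\delta=o(\eta^2),\qquad E_b=\alpha\delta\eta^2/3 .$$

*Then the MEs have a solution with $0\le E\le E_*$. Every orbit of Eq. (5) with $0\le E_0\le E_b$ and $U_0\ge0$ satisfies*

$$E_n\le E_*+(1-\delta/\alpha)^nE_0 .$$

*(ii) Let $a>\alpha$. There is an $E_c>0$, independent of $\eta$ and $U$, such that $E'\ge\frac{a+\alpha}{2\alpha}E$ for $0<E\le E_c$. Hence no solution has $E\in(0,E_c]$, and every orbit starting in this interval leaves it.*

*(iii) Let $\varepsilon=\varepsilon(\eta)>0$ satisfy $\varepsilon/\eta^2\to0$ and $\eta^2\omega(\eta)/\varepsilon\to0$. Write $Q-2R=-\langle x^2\rangle+\varepsilon w$, that is, $E=a\varepsilon w$. As $\eta\to+0$, the map (5) satisfies*

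$$w'\to\frac a\alpha|w|,$$

*uniformly for bounded $w$ and all $U\ge0$. In this limit, perfect reconstruction $w=0$ is therefore stable for $a<\alpha$, neutral for $a=\alpha$ and unstable for $a>\alpha$.*

In (iii), one can always take $\varepsilon=\eta^2\sqrt{\omega(\eta)+\eta}$. Under the hypothesis of [1], one can take $\varepsilon=\eta^{5/2}$, and the solution in (i) has RMSE $O(\eta^{3/2})$.

#### 3.1.1. Error after one iteration

We claim that

$$a\tau^2\big(1-\omega(\tau)\big)\ \le\ E'\ \le\ a\tau^2+\frac{3\tau^4}{\eta^2}+\eta^2\omega(\eta). \tag{7}$$

The lower bound always holds, and the upper bound holds for $\tau\le\eta$ and $U\ge0$.

The squared error $(h_p\tilde X-x\xi)^2$ equals $\tau^2z^2$ if $\tilde X=1$, and $x^2\xi$ if $\tilde X=0$. When $\xi=1$ and $|x|>\tau|z|$, both values are at least $\tau^2z^2$. Thus

$$E'\ge a\tau^2\big(1-\langle z^2\mathbf 1\{|x|\le\tau|z|\}\rangle\big)\ge a\tau^2(1-\omega(\tau)).$$

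For the upper bound, we use Eq. (6) in the three cases where the error can be non-zero.

1. *Detection* ($\xi=1$, $\tilde X=1$). The contribution is at most $a\tau^2\langle z^2\rangle=a\tau^2$.
2. *False alarm* ($\xi=0$, $\tilde X=1$). Here $\tau|z|>\eta$, so $\tau^2z^2\le\tau^4z^4/\eta^2$. The contribution is at most $3\tau^4/\eta^2$.
3. *Miss* ($\xi=1$, $\tilde X=0$). Here $|x|\le F_\chi(h_p)+\tau|z|\le\eta(2+|z|)$. The contribution is at most $\eta^2\omega(\eta)$.

Adding the three contributions proves Eq. (7).

#### 3.1.2. Proof of Theorem 1

(i) The hypothesis on $\eta$ says that $E_*\le E_b$. If $0\le E\le E_b$, then $3\tau^2/\eta^2\le\delta$, and Eq. (7) gives

$$E'\le(a+\delta)\tau^2+\eta^2\omega(\eta)=\Big(1-\frac\delta\alpha\Big)E+\frac\delta\alpha E_*\le E_b. \tag{8}$$

The bound on $E_n$ follows by induction. Equation (8) also shows that a fixed point with $E\le E_b$ has $E\le E_*$, so it remains to find one.

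If $|x|>\eta$ almost surely, then $R=Q=\langle x^2\rangle$, $U=0$ is a solution with $E=0$. Otherwise,

$$E_-=a\big\langle x^2\,\mathbf 1\{|x|+\eta|z|\le\eta\}\big\rangle>0 .$$

The sites counted in $E_-$ are missed whenever $\tau\le\eta\le\theta$, so $E'\ge E_-$. Hence $(E,\theta)\mapsto(E',\theta(U'))$ maps the rectangle $[E_-,E_b]\times[\eta,2\eta]$ into itself. On this rectangle $h_p$ has a density, so the map is continuous by dominated convergence. Brouwer's theorem gives a fixed point, and taking $U=U'$ there solves the MEs.

(ii) Choose $E_c>0$ with $\omega(\sqrt{E_c/\alpha})\le(a-\alpha)/(2a)$, and apply the lower bound in Eq. (7).

(iii) We have $\tau^2=a\varepsilon|w|/\alpha=o(\eta^2)$, so both bounds in Eq. (7) apply for small $\eta$. Dividing them by $a\varepsilon$ gives

$$-\frac a\alpha|w|\,\omega(\tau)\ \le\ w'-\frac a\alpha|w|\ \le\ \frac{3aw^2}{\alpha^2}\,\frac{\varepsilon}{\eta^2}+\frac{\eta^2\omega(\eta)}{a\varepsilon}.$$

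Both outer expressions tend to zero uniformly for bounded $w$. ∎

### 3.2. Critical point of the $N$-body system

Theorem 1 is the result of [1] in its original setting, the MEs. The passage from the machine to the MEs in [1] is an approximation. We now show that it is not needed to locate the critical point.

**Theorem 2.** *With probability tending to one as $N\to\infty$, the following hold simultaneously for all $\eta>0$.*

*(i) Let $a<b<\alpha$. Every state in $\mathcal B=\{\mathcal H\le\lambda bN\}$ has RMSE at most $C\eta$, where $C$ depends only on $b$ and $\alpha$. The set $\mathcal B$ contains the true signal. It also contains an admissible stationary state, which is realized by an asymptotically stable equilibrium of Eq. (3).*

*(ii) Let $a>\alpha$. Every admissible state has RMSE at least $C'>0$, where $C'$ depends only on $a$, $\alpha$ and $g$.*

No update that is non-increasing in $\mathcal H$ can leave $\mathcal B$. For $a<\alpha$, alternating minimization started at the true signal, or anywhere else in $\mathcal B$, therefore keeps its RMSE below $C\eta$ forever.

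The restriction to admissible states in (ii) excludes no energetically stable state. If the active columns are dependent, $r$ can be moved along a null vector, at constant $\mathcal H$, until an active entry first vanishes. Switching that site off then lowers $\mathcal H$ by $\lambda$. This move preserves $r\ge0$.

*Proof of (i).* By Appendix A, there is a $\kappa=\kappa(b,\alpha)>0$ such that, with probability tending to one,

$$\|A(v-x^0)\|\ge\kappa\|v-x^0\|\quad\text{whenever }\|v\|_0\le bN. \tag{9}$$

A state in $\mathcal B$ has at most $bN$ active sites and satisfies $\|A(v-x^0)\|^2\le2\lambda bN\le\eta^2N$. Its RMSE is therefore at most $\eta/\kappa$. The true signal has $\mathcal H=\lambda aN$, so $\mathcal B$ is non-empty and compact.

Minimize $\mathcal H$, subject to $r\ge0$ if $\chi=+$, and choose a minimizer with the fewest active sites. It is admissible by the null-vector argument above. With the other sites fixed,

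$$\mathcal H=\text{const}+\sigma_i\big(\tfrac12r_i^2-r_ih_i+\tfrac12\eta^2\big).$$

The bracket can be made negative by an allowed $r_i$ exactly when $F_\chi(h_i)>\eta$, and its unique minimizer is then $r_i=h_i$. Otherwise $\sigma_i=0$, by our choice of minimizer. This is Eq. (2).

On the open orthant where $c_i$ has the sign of $2\sigma_i-1$ for all $i$, the injection $f_i=\tilde K(F_\chi(h_i)-\eta)$ is constant. By Eq. (2), $(2\sigma_i-1)f_i\ge0$. Hence $(p-1-c^2)c+f_i$ has a root $c_i$ of that sign with $c_i^2\ge p-1$. Together with $s_i=0$, these roots form an equilibrium of Eq. (3). Its Jacobian is diagonal, with negative entries $p-1-3c_i^2$ and $-p-1-c_i^2$.

*Proof of (ii).* An admissible state has at most $\alpha N$ active sites, so it misses at least $(a-\alpha)N$ true entries. Choose $t>0$ with $\Pr(|x|\le t)<(a-\alpha)/(2a)$. By the law of large numbers, with probability tending to one, at most $(a-\alpha)N/2$ true entries have $|x_i|\le t$. Thus $\mathrm{RMSE}^2\ge t^2(a-\alpha)/2$. ∎

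## 4. Discussion

### 4.1. Summary and conclusion

The critical point has a simple origin. An error $E$ produces crosstalk of variance $E/\alpha$, and a fraction $a$ of the sites passes this crosstalk on. Equation (7) shows that false alarms and misses are negligible when $\eta^2\omega(\eta)\ll E\ll\eta^2$. The multiplier is thus $a/\alpha$ for every signal density and both values of $\chi$. Theorem 2 places the transition of the $N$-body system on the same line.

### 4.2. Scale of the perturbation

The expansion in [1] is written with $\theta=\zeta^2$ and $\varepsilon=\zeta^2$. This choice lies outside the range in Theorem 1(iii), and it has to be changed.

To see why, take $\varepsilon=\theta$ and fix $w\ne0$. Then $\tau\to0$ and $\theta/\tau\to0$. The squared error divided by $\tau^2$ is at most $(\theta/\tau+|z|)^2$. It tends almost surely to $z^2$ if $\xi=1$, and to $z^2H(F_\chi(z))$ if $\xi=0$. By dominated convergence,

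$$w'\to\frac{|w|}{\alpha}\quad(\chi=\pm),\qquad w'\to\frac{1+a}{2\alpha}|w|\quad(\chi=+).$$

At that scale the crosstalk exceeds the threshold, so false alarms contribute at leading order. With the scale of Theorem 1(iii), Eq. (1) and the conclusion that [1] draws from it are correct.

### 4.3. Correctness of assumptions

Theorem 1 uses only the definition of the MEs, and Theorem 2 uses only the definition of the system. We do not claim that the MEs give the exact RMSE of the $N$-body system at fixed $\eta$, or that the solution in Theorem 1(i) is unique.

As in [1], the result concerns the existence and stability of the low-error state. It does not say that the CIM always lowers $\mathcal H$, or that this state is reached from $r=0$. The findings of [1] on noisy observations, imaging data and simulated annealing are numerical and are not treated here.

The MEs do not involve the law of the matrix entries. Appendix B shows that the critical point of the $N$-body system does not depend on it either.

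## Appendix A. Derivation of Eq. (9)

Condition on $x^0$. Each vector $v-x^0$ in Eq. (9) lies in the span of $x^0$ and at most $bN$ coordinate vectors. There are at most $2^N$ such subspaces, each of dimension at most $bN+1$. For $0<\rho<1$, comparison of volumes gives a $\rho$-net of the unit sphere of each subspace with at most $(3/\rho)^{bN+1}$ points.

For a fixed unit vector $u$, the variable $Y=M\|Au\|^2$ is chi-squared with $M$ degrees of freedom. Markov's inequality gives

$$\Pr(\|Au\|\le t)\le e^{M/2}\,\mathbb E\,e^{-Y/(2t^2)}=e^{M/2}(1+t^{-2})^{-M/2}\le(2t)^M .$$

Put $L=2+\alpha^{-1/2}$. The standard bound on the norm of a Gaussian matrix [15, Theorem II.13] gives $\Pr(\|A\|>L)\le e^{-M/2}$. The probability that some net point has $\|Au\|\le2L\rho$ is at most

$$2^N(3/\rho)^{bN+1}(4L\rho)^{\alpha N}.$$

Since $\alpha>b$, this tends to zero for a small enough $\rho=\rho(b,\alpha)$. Outside these two events, every unit vector $u$ in the subspaces has $\|Au\|\ge2L\rho-L\rho$. This proves Eq. (9) with $\kappa=L\rho$.

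## Appendix B. Non-Gaussian observation matrices

This appendix is not used above. Let $\sqrt M A$ have independent entries with any fixed law of mean zero and variance one. With probability tending to one, no column vanishes. The proof of Theorem 2(ii) is unchanged. We show that for $a<\alpha$ and small $\eta$, a stable stationary state with RMSE $O(\eta)$ still exists.

Fix $b\in(a,\alpha)$. By Tikhomirov's theorem [16, Theorem 1], there are $\kappa,\gamma>0$ such that, for large $N$, any given set of at most $bN$ columns of $A$ has smallest singular value at least $\kappa$, except with probability at most $e^{-\gamma N}$. Choose $\nu\in(0,b-a)$ so small that at most $e^{\gamma N/2}$ sets of sites have size at most $\nu N$. By a union bound, with probability tending to one, the inequality in Eq. (9) holds for all states with at most $\nu N$ false alarms.

Minimize $\mathcal H$ over these states as in Section 3.2. The minimizer is admissible, has at most $aN$ active sites, and has RMSE at most $\eta/\kappa$. For small $\eta$, the counting argument of Theorem 2(ii) shows that it has at most $\nu N/2$ misses. Since at most $aN$ sites are active, it also has at most $\nu N/2$ false alarms. For large $N$, every single-site change therefore respects the constraint, and the proofs of Eq. (2) and of stability apply as before.
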